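\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{\LARGE \bf Maximum Throughput and Worst-Case Fleet Size in On-Demand Urban Air Mobility Systems without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The demand that an Urban Air Mobility (UAM) system can sustain is limited both by conflicts between flights and by the size of its fleet. The VertiSync takeoff scheduling policy has a throughput guarantee on reversible networks, which is known to be optimal for symmetric networks with a large fleet. In this paper, we remove these conditions. For deterministic flights and Bernoulli demand with rates below one, we show that VertiSync, run with its shortest feasible horizon, maximizes throughput on every strongly connected network and for every fleet size. We then bound the fleet needed to reach a fraction $1-\eps$ of the throughput of an unlimited fleet. Consider $n$ vertiports, a bound $h$ on the time to fly and recharge, and a clearance time $L$ that bounds both the range of conflicts between takeoff times and the spread of flight times. We prove that $nh+18n^{3/2}L/\eps$ vehicles suffice, and that $nh+O(nL\eps^{-2}\log n\log(nL/\eps))$ vehicles also suffice. For large $n$ divisible by four and small $\eps$, we construct networks that need $\Omega(nL\min\{\sqrt n/\eps,1/\eps^2\})$ vehicles. In the worst case, our fleet bound is therefore tight up to a constant factor when $\eps\le n^{-1/2}$, and up to logarithmic factors for the remaining small $\eps$.
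\end{abstract}

\section{Introduction}
An Urban Air Mobility (UAM) operator carries passengers between vertiports with electric Vertical Takeoff and Landing (eVTOL) vehicles. Flights compete for airspace and vertipads, and so do the empty flights that bring vehicles back to where they are needed. Airspace is used best when one pattern of compatible routes is kept for a long time, because changing the pattern wastes capacity. However, a pattern that is kept for a long time empties some vertiports and fills others. This paper quantifies how many vehicles it takes to reconcile these two effects.

We build on the VertiSync policy of Pooladsanj, Savla, and Ioannou \cite{psi}, which clears trip requests in batches by solving an integer program. Their main result \cite[Theorem 1]{psi} is an inner estimate of its throughput. It assumes a minimum fleet size and \emph{reversibility}, meaning that every safe pattern of takeoff rates stays safe when all routes are reversed. The estimate is shown to be optimal when the network is symmetric and the fleet is large \cite[Corollary 1, Theorem 2]{psi}. A non-symmetric pattern is credited with less than half of its rate, however large the fleet. A single one-way route is enough to violate reversibility.

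Related questions have been studied in ground transportation and in communication networks. Fluid models give the minimum fleet for rebalancing on roads \cite{pavone}, and dispatch policies with stability guarantees are known for shared autonomous vehicles \cite{kang,li}. In closed queueing models with $n$ stations, $m$ vehicles, and instantaneous trips, a fraction $m/(m+n-1)$ of the fluid optimum is attainable \cite{waserhole,banerjee}; see \cite{elmachtoub} for recent tight guarantees for static policies. These models have no separation constraints between trips. In the other direction, batch policies \cite{armony}, the saturation rule \cite{baccelli}, scheduling with switchover delays \cite{celik}, and scheduling graphs for delayed conflicts \cite{yang} describe the capacity of constrained service systems. They do not say how that capacity depends on a circulating fleet. To our knowledge, this dependence has not been determined for general networks with conflicts.

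We make three contributions, all for the model of Section~\ref{sec:model}:
\begin{enumerate}
\item We identify the exact throughput of every strongly connected network with every fleet size, and show that VertiSync attains it when its horizon is chosen as short as possible (Theorem~\ref{thm:exact}).
\item We give an explicit fleet size that secures a fraction $1-\eps$ of the unlimited-fleet throughput, with no reversibility or symmetry assumption (Theorem~\ref{thm:fleet}). This is the main result.
\item We show that, for large networks and small $\eps$, this fleet size is necessary in the worst case: up to a constant factor if $\eps\le n^{-1/2}$, and up to logarithmic factors otherwise (Theorem~\ref{thm:lower}).
\end{enumerate}

The first result follows the batching and saturation ideas of \cite{psi,armony,baccelli}. The second uses necklace splitting \cite{alon}, the reordering of vectors to keep partial sums small, as in \cite{sevastjanov}, and a feedback rule based on vehicle inventories, in the spirit of \cite{kanoria}. We analyze that rule by bounding gradients of a random walk kernel by its entropy growth, a technique used for other purposes in \cite{bdky,ggns}. The third result combines expander graphs with an embedding of the type introduced by Kashin \cite{kashin}.

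Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} presents the policy and the results, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}
We write $\N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. Unit vectors are denoted by $e_i$, and inequalities between vectors hold entry by entry. The model follows \cite{psi}, with all durations measured in time steps.

\subsection{UAM Network Structure}
The network has a set $V$ of $n\ge2$ vertiports, and vertiport $v$ has $N_v\ge1$ vertipads. Each Origin-Destination (O-D) pair $p=(o_p,d_p)\in P$ has one route, which is a sequence of distinct airspace sectors. The routes leaving a vertiport share their first sector, and the routes entering it share their last sector.

\begin{assumption}\label{as:connected}
The directed graph $(V,P)$ is strongly connected.
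\end{assumption}

This assumption, also made in \cite{psi}, is in force throughout. Let $B$ be the incidence matrix, $Be_p=e_{d_p}-e_{o_p}$. If $y_p$ flights are made on each route $p$, then $By$ is the net gain of vehicles at the vertiports. We call $y$ \emph{balanced} if $By=0$.

\subsection{Operational Constraints}
A \emph{flight} $(p,t)$ takes off at step $t$, occupies the $j$-th sector of route $p$ at step $t+j$, and lands at step $t+T_p$. Let $\overline T=\max_pT_p$. A set of flights is \emph{conflict-free} if it obeys the following rules:
\begin{itemize}
\item \textbf{airspace:} no two flights occupy the same sector at the same step or exchange sectors in one step;
\item \textbf{vertipads:} vertiport $v$ has at most $N_v$ takeoffs and landings in any $k_\tau$ consecutive steps.
\end{itemize}
Theorems~\ref{thm:exact} and \ref{thm:fleet} use only three consequences of these rules.

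\smallskip
\noindent\textbf{(P1)} Single flights are conflict-free. So are subsets and time shifts of conflict-free sets.

\noindent\textbf{(P2)} A conflict-free set has at most one takeoff and at most one landing per vertiport per step.

\noindent\textbf{(P3)} There is a \emph{clearance time} $L\in\N$ with the following properties. The union of two conflict-free sets is conflict-free if every takeoff of the second is more than $L$ steps after every takeoff of the first. Moreover, $|T_p-T_q|\le L$ for all $p,q\in P$.
\smallskip

The value $L=\overline T+k_\tau$ is always valid, but a smaller one may be available. The slightly different vertipad constraints (2g)--(2h) of \cite{psi} also give (P1)--(P3), and all our theorems hold for them as well.

The fleet $A$ consists of $|A|\ge1$ identical vehicles, each carrying one request at a time. A vehicle stays at least $k_\tau$ steps at the vertiport where it lands. A flight consumes a route-dependent amount of energy, which must be on board at takeoff and which a full battery can supply. Parking is unlimited, and $k_c$ steps of parking refill the battery. We call a vehicle \emph{ready} if it is fully charged and free to take off. A vehicle left alone is ready $k_\tau+k_c$ steps after landing, and hence at most
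\[
h:=\overline T+k_\tau+k_c
\]
steps after takeoff. All vehicles are ready at time $0$.

\subsection{Demand and Performance Metric}
Requests for pair $p$ arrive as a Bernoulli process of rate $\lambda_p\in[0,1)$, independently across pairs. Let $Q_p(t)$ count the requests that are waiting at the start of step $t$, with $Q(0)$ fixed. A request stops waiting when its flight takes off. A policy $\pi$ chooses flights, with or without passengers, subject to the constraints above. As in \cite{psi}, its \emph{under-saturation region} is
\[
U_\pi=\{\lambda\in[0,1)^P:\ \limsup_{t\to\infty}\E[Q_p(t)]<\infty\ \ \forall p\},
\]
and $\pi$ \emph{maximizes throughput} if $U_{\pi'}\subseteq U_\pi$ for every policy $\pi'$.

\section{Network-Wide Scheduling}\label{sec:results}

\subsection{VertiSync with the Shortest Horizon}
\begin{definition}\label{def:policy}
\textbf{(Policy $\pi^*$)} Set $t_1=0$. At time $t_k$, find the least $C_k\in\N$ for which the schedule flown so far has a feasible extension with at least $Q_p(t_k)$ takeoffs on each route $p$ during $[t_k,t_k+C_k)$. Among these extensions, fly one with the least total flight time, and use it to serve exactly the requests counted in $Q(t_k)$. Set $t_{k+1}=t_k+C_k$.
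\end{definition}

\begin{remark}
The policy of \cite{psi} minimizes flight time over a horizon that is a conservative bound on the cycle length. That objective does not penalize idling, so some rule on the horizon is needed to keep cycles short. Definition~\ref{def:policy} adds such a rule. It uses no information about $\lambda$.
\end{remark}

\subsection{Throughput for an Arbitrary Fleet}
The \emph{count} of a set of flights is the vector giving its number of flights on each route. A \emph{plan of length $H$} is a conflict-free set of flights, with takeoffs in $H$ consecutive steps, that $|A|$ ready vehicles can fly from a suitable initial placement. For $q\in\R_+^P$, let $\Theta(q)$ be the least length of a plan with count at least $q$. Define
\begin{equation}\label{eq:rho}
\rho(q)=\lim_{s\to\infty}\frac{\Theta(sq)}{s},\qquad D_A=\{\lambda\ge0:\rho(\lambda)\le1\}.
\end{equation}
The limit exists by Lemma~\ref{lem:rho} in Appendix~\ref{app:exact}. The \emph{load} $\rho$ accounts for conflicts, rebalancing, charging, and the fleet size.

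\begin{theorem}\label{thm:exact}
For every network satisfying Assumption~\ref{as:connected}, every fleet size, and every policy $\pi$,
\[
U_\pi\subseteq U_{\pi^*}=\{\lambda\in[0,1)^P:\rho(\lambda)<1\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{example}\label{ex:two}
In \cite[Example 5]{psi}, two vertiports with one vertipad each share a two-way corridor, with $T_p=16$, $k_\tau=k_c=10$, and $|A|=32$. The region guaranteed there is $\lambda_1+\lambda_2<1/21$. Let the vehicles leave the first vertiport at steps $0,10,\dots,310$, and return in the same order at steps $336,346,\dots,646$. This schedule can be repeated every $672$ steps, and $32/672=1/21$. By Theorem~\ref{thm:exact}, $\pi^*$ handles every demand with $\max\{\lambda_1,\lambda_2\}<1/21$. For equal demands in the two directions, the guarantee doubles with the same fleet.
\end{example}

\subsection{Sufficient Fleet Size}
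Formula \eqref{eq:rho} does not show how throughput grows with the fleet. We therefore compare $D_A$ with a region that does not involve vehicles. A \emph{block of length $K$} is a conflict-free set of flights with takeoffs in $K$ consecutive steps. Let $Z_K$ be the finite set of counts of such blocks, and define
\begin{align*}
\mathcal R&=\bigcap_{K\in\N}\tfrac1K\operatorname{conv}Z_K,\\
D_\infty&=\{\lambda\ge0:\ \lambda\le f\text{ for some balanced }f\in\mathcal R\}.
\end{align*}
The set $\mathcal R$ contains the long-run takeoff rates of every conflict-free schedule. In particular, it contains the service vectors of \cite{psi} and their convex combinations.

\begin{theorem}\label{thm:fleet}
For every network satisfying Assumption~\ref{as:connected} and every fleet size, $D_A\subseteq D_\infty$. If $\eps\in(0,1)$ and
\begin{equation}\label{eq:fleet}
|A|\ge nh+nL\min\Big\{\frac{18\sqrt n}{\eps},\ \frac{1800\ln n\,\ln\frac{9nL}{\eps}}{\eps^2}\Big\},
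\end{equation}
then $(1-\eps)D_\infty\subseteq D_A$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fleet}.
\end{proof}

Thus $D_\infty$ is exactly the limit of $D_A$ as the fleet grows. The next statement is our counterpart of \cite[Theorem 1]{psi}.

\begin{corollary}\label{cor:inner}
Under Assumption~\ref{as:connected}, if $|A|>nh$, then $\pi^*$ keeps the network under-saturated for every $\lambda\in xD_\infty$ with
\[
0\le x<1-\frac{18\,n^{3/2}L}{|A|-nh}.
\]
\end{corollary}
\begin{proof}
Let $\eps=18n^{3/2}L/(|A|-nh)$, which we may assume is below $1$. Theorem~\ref{thm:fleet} gives $\rho(\lambda)\le x/(1-\eps)<1$, and (P2) gives $\lambda_p\le x<1$. Now apply Theorem~\ref{thm:exact}.
\end{proof}

\begin{remark}
The factor in Corollary~\ref{cor:inner} tends to $1$ on every network, including those with one-way routes. In \cite[Theorem 1]{psi}, the factor applied to a non-symmetric service vector stays below $1/2$. Our constants are not optimized, and for a small fleet on a reversible network the formula of \cite{psi} can exceed that of Corollary~\ref{cor:inner}. By Theorem~\ref{thm:exact}, every demand that can be sustained in that case is still sustained by $\pi^*$.
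\end{remark}

\subsection{Fundamental Limit on Fleet Size}
The term $nh$ in \eqref{eq:fleet} covers the vehicles that are flying or charging. The other term is a reserve that absorbs temporary imbalances. By analogy with \cite{waserhole,banerjee}, one might expect a reserve of order $nL/\eps$ to be enough. The next result shows that it is not.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c',\eps_0,n_0>0$ with the following property. Let $n\ge n_0$ be divisible by $4$, let $L\in\N$, and let $0<\eps\le\eps_0$. Then there is a strongly connected network with $n$ vertiports, clearance time $L$, and $h\le c'L\ln\min\{n,\eps^{-2}\}$, in which $(1-\eps)D_\infty\subseteq D_A$ requires
\begin{equation}\label{eq:lower}
|A|\ge c\,nL\min\Big\{\frac{\sqrt n}{\eps},\ \frac1{\eps^2}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
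Since $\ln x\le\sqrt x$, the term $nh$ in these networks is at most a constant times the right side of \eqref{eq:lower}. On them, \eqref{eq:fleet} and \eqref{eq:lower} therefore differ by a constant factor when $\eps\le n^{-1/2}$, and by a factor $O(\ln n\,\ln(nL/\eps))$ otherwise. These are worst-case statements, and a particular network may need far fewer vehicles.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
With its shortest horizon, VertiSync maximizes throughput on every strongly connected network, whatever the fleet size. To come within a factor $1-\eps$ of an unlimited fleet, the worst-case reserve of vehicles is of order $n^{3/2}L/\eps$ for $\eps\le n^{-1/2}$. For $n^{-1/2}<\eps\le\eps_0$ it is $nL/\eps^2$ up to logarithmic factors, and we do not know whether these factors are needed. Like the original policy, $\pi^*$ solves integer programs, and we make no claim about its running time. It would also be useful to know which geometric restrictions on the routes exclude the networks of Theorem~\ref{thm:lower}.

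\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We use the following result here and in Appendix~\ref{app:fleet}.

\begin{lemma}[Necklace splitting \cite{alon}]\label{lem:alon}
Given $d$ finite measures with densities on an interval, and $s\in\N$, one can cut the interval at no more than $(s-1)d$ points and divide the pieces into $s$ families so that each family receives a fraction $1/s$ of every measure.
\end{lemma}

We also need two observations about schedules. First, the flights of a feasible schedule that take off in a given interval form a plan. Indeed, each vehicle can start, ready, at the origin of its first flight in the interval. The flights of one vehicle form a walk in $(V,P)$, so the count $y$ of a plan satisfies
\begin{equation}\label{eq:walk}
\|By\|_1\le2|A|.
\end{equation}

Second, let $G=n|A|(h+L)$. If a feasible schedule has all its takeoffs before step $t$, then any plan can be appended to it, starting at step $t+G$. To see this, note that at most $(n-1)|A|$ flights bring the fleet to the placement that the plan needs. Fly them one at a time, at steps $t+j(h+L)$ for $j=1,2,\dots$. There is no conflict by (P1) and (P3), and every vehicle is ready when needed.

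\begin{lemma}\label{lem:rho}
Let $\Gamma=(|P|+1)(G+2)$.
\begin{enumerate}
\item The limit in \eqref{eq:rho} exists. The function $\rho$ is nondecreasing, positively homogeneous, and subadditive, and $\rho(q)\le\Theta(q)+G$.
\item A feasible schedule with all takeoffs before step $t$ can be extended by flights with count at least $q$ that take off within the next $\rho(q)+\Gamma$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Appending plans shows that $\Theta$ is finite and that $\Theta(q+q')\le\Theta(q)+\Theta(q')+G$. Hence $s\mapsto\Theta(sq)+G$ is subadditive and nondecreasing. By Fekete's lemma, the limit exists and equals $\inf_{s>0}(\Theta(sq)+G)/s$. The first part follows.

For the second part, let $q\ne0$ and $s\in\N$, and place an optimal plan for $sq$ on the interval $[0,\Theta(sq)]$. For each route $p$, take the measure with density $1$ on $[u,u+1)$ for each flight $(p,u)$ and density $0$ elsewhere. Apply Lemma~\ref{lem:alon} to these measures and Lebesgue measure, so that $d=|P|+1$. There are at most $sd$ pieces, so some family has at most $d$ of them. Enlarge its pieces to have integer endpoints. This gives at most $d$ plans, with total count at least $q$ and total length at most $\Theta(sq)/s+2d$. Appending them in turn takes at most $\Theta(sq)/s+\Gamma$ steps. The shortest extension obeys this bound for every $s$, and we let $s\to\infty$.
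\end{proof}

\emph{Sufficiency.} Let $\rho(\lambda)=1-\delta$ with $\delta\in(0,1]$. Let $\F_k$ be the history at time $t_k$, which determines $C_k$ and $t_{k+1}$. The vector $Q(t_{k+1})$ counts the arrivals during cycle $k$. Lemma~\ref{lem:rho} gives $\rho(e_p)\le G+1\le\Gamma$, and therefore
\[
C_{k+1}\le(1-\delta)C_k+\Gamma+\Gamma\|Q(t_{k+1})-C_k\lambda\|_1=:Y .
\]
Given $\F_k$, the mean of $Y$ is at most $(1-\delta)C_k+\Gamma+\Gamma|P|\sqrt{C_k}$. Also, $Y$ is a function of $|P|C_k$ independent Bernoulli variables, each of which changes it by at most $\Gamma$. By the bounded differences inequality \cite[Section 6.1]{blm}, the conditional log-moment generating function of $Y-\E[Y|\F_k]$ at $\theta$ is at most $\theta^2\Gamma^2|P|C_k/8$. With $\theta=\delta/(\Gamma^2|P|)$, we obtain
\[
\ln\E[e^{\theta C_{k+1}}|\F_k]\le\theta\big((1-\tfrac{7\delta}8)C_k+\Gamma+\Gamma|P|\sqrt{C_k}\big).
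\]
Put $\eta=\theta\delta/2$. The right side is at most $(\theta-\eta)C_k$ for all but finitely many values of $C_k$. Hence there is a constant $\beta$ such that $M_k=e^{\theta C_k+\eta t_k}$ satisfies
\[
\E[M_{k+1}|\F_k]\le M_k+\beta e^{\eta t_k}.
\]
Let $k(t)$ be the first $k$ with $t_{k+1}>t$. This is a bounded stopping time, and the $t_k$ are distinct integers, so
\[
\E[M_{k(t)}]\le M_1+\beta\sum_{u=0}^{t-1}e^{\eta u}\le M_1+\frac\beta\eta e^{\eta t}.
\]
Since $t_{k(t)}>t-C_{k(t)}$ and $\eta\le\theta/2$, we have $M_{k(t)}\ge e^{\eta t}e^{\theta C_{k(t)}/2}$. Thus $\sup_t\E[C_{k(t)}]<\infty$. Finally, (P2) gives $Q_p(t_k)\le C_k$, so $Q_p(t)\le2C_{k(t)}$. Hence $\lambda\in U_{\pi^*}$.

\emph{Necessity.} Let $\rho(\lambda)\ge1$. The function $x\mapsto\rho(x^+)$ is finite, sublinear, and nondecreasing on $\R^P$. A subgradient $w$ at $\lambda$ therefore satisfies $w\ge0$, $\langle w,\lambda\rangle=\rho(\lambda)$, and $\langle w,y\rangle\le\rho(y)$ for all $y\ge0$. Under any policy, the count $y$ of the flights in $[0,t)$ has $\rho(y)\le t+G$. If $a(t)$ counts the arrivals in $[0,t)$, then
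\[
\langle w,Q(t)\rangle\ge\big(\langle w,a(t)-t\lambda\rangle-G\big)^+ .
\]
The centered random walk on the right has step variance $\sum_pw_p^2\lambda_p(1-\lambda_p)>0$. By the central limit theorem, the mean of the right side tends to infinity. Hence $\lambda\notin U_\pi$ for every $\pi$. \qed

\section{Proof of Theorem~\ref{thm:fleet}}\label{app:fleet}

\subsection{The Outer Bound}
Let $\lambda\in D_A$, and let $y_s$ be the count of an optimal plan for $s\lambda$. By (P2), $y_s/s$ is bounded as $s\to\infty$, so it has a limit point $f\ge\lambda$. By \eqref{eq:walk}, $Bf=0$. For each $K$, cutting the plan into blocks gives $y_s\in\lceil\Theta(s\lambda)/K\rceil\operatorname{conv}Z_K$. Since $\rho(\lambda)\le1$ and $0\in Z_K$, we get $Kf\in\operatorname{conv}Z_K$. Hence $f\in\mathcal R$ and $\lambda\in D_\infty$.

For the inner bound, fix a balanced $f\in\mathcal R$. As $\rho$ is nondecreasing, it suffices to prove $\rho(f)\le1/(1-\eps)$ under each of the two fleet bounds in \eqref{eq:fleet}.

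\subsection{Tours}
Fix an integer $K\ge L$. By (P2) and (P3), a block of length at most $K$ has at most $K$ flights out of each vertiport, and at most $K+L\le2K$ flights into it.

A \emph{tour} is a finite sequence of blocks, with lengths $\ell_j\le K$ and counts $y^j$, whose total count $y=\sum_jy^j$ is balanced. Its \emph{duration} is $\sum_j(\ell_j+L)$. Put $X_j=\sum_{i\le j}By^i$, with $X_0=0$, and $\Delta_v=\max_{j\ge0}(-X_{j,v})$. The \emph{deficit} of the tour is $\Delta=\sum_v\Delta_v$.

\begin{lemma}\label{lem:tour}
If $|A|\ge\Delta+n(K+h)$, then $\rho(y)$ is at most the duration of the tour.
\end{lemma}
\begin{proof}
Fly the blocks in order, leave $L$ steps without takeoffs after each block, and repeat the tour indefinitely. This is conflict-free by (P1) and (P3). Start with $\Delta_v+K+h$ ready vehicles at each $v$.

Consider a step $t$ in block $j+1$ of any repetition. The flights of all earlier blocks give $v$ a net gain of $X_{j,v}$. Those among them that are bound for $v$ and have not produced a ready vehicle by step $t$ land in $(t-k_\tau-k_c,\,t+\overline T)$. By (P2), there are at most $h$ of these. The current block has at most $K$ takeoffs from $v$. So the number of ready vehicles left at $v$ after step $t$ is at least $\Delta_v+X_{j,v}\ge0$. Every flight can thus be given a ready vehicle, and the claim follows from \eqref{eq:rho}.
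\end{proof}

We apply the lemma to random tours whose deficit always meets its condition. Since $\rho$ is convex, $\rho(\E y)$ is then at most the expected duration.

\subsection{The First Fleet Bound}
Let $K=\lfloor3L/\eps\rfloor$, so that $|A|\ge nh+6n^{3/2}K$. We claim that if $M$ blocks of length $K$ have a balanced total count $Y$, then
\begin{equation}\label{eq:claim}
\rho(Y)\le M(K+3L).
\end{equation}
This claim suffices. Indeed, $Kf=\sum_{z\in Z_K}x_zz$ for a probability vector $x$ with $\sum_zx_zBz=0$. Such vectors $x$ form a polytope with rational vertices. Applying \eqref{eq:claim} at each vertex, after clearing denominators, and using convexity gives $\rho(f)\le1+3L/K\le1/(1-\eps)$.

To prove \eqref{eq:claim}, we may repeat the blocks and assume that $M=sn$ with $s\in\N$. We divide their flights into $s$ tours of small deficit.

\emph{Step 1: splitting.} Lay the blocks side by side on $[0,MK)$, ignoring conflicts between different blocks. Let $u(t)$ be the count of the takeoffs at step $t$. For each $v$, take the measure with density $1+(Bu(t))_v$ on $[t,t+1)$. This density is nonnegative by (P2), and the total mass is $MK$. The $n$ densities add up to the constant $n$.

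Lemma~\ref{lem:alon} gives $s$ families, using at most $M$ cuts, each with mass $nK$ in every measure. Summing over $v$ shows that each family has length $nK$. Consequently, the integral of $Bu$ over each family is zero.

\emph{Step 2: rounding.} Fix a family. Give the flight $(p,t)$ a weight equal to the length of the part of $[t,t+1)$ that lies in the family. Regard each flight as an arc from $o_p$ to $d_p$. The weights then form a circulation with at most $1$ on each arc and at most $nK$ through each vertiport.

Circulation polytopes with integer arc and node capacities have integer vertices. So there is a random set of flights that contains each flight with probability equal to its weight, is always balanced, and always has at most $nK$ flights into and at most $nK$ flights out of each vertiport. The expected counts of these $s$ random sets add up to $Y$.

\emph{Step 3: forming tours.} Cut the pieces further at the boundaries of the original blocks. This leaves at most $2M$ pieces in all. Enlarge each to have integer endpoints. Every non-integer cut adds one step, so the total length is at most $MK+M$.

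Assign each selected flight to one enlarged piece of its family that contains its takeoff step. An enlarged piece lies within an original block, so its flights form a block by (P1). Each family is now a tour, and the $s$ durations add up to at most $M(K+1+2L)\le M(K+3L)$.

\emph{Step 4: ordering.} Let $b_1,\dots,b_J$ be numbers with sum zero, let $\sigma^2=\sum_jb_j^2$, and let $S_j$ be their partial sums in a uniformly random order. Then
\begin{equation}\label{eq:bridge}
\E\max_jS_j^2\le8\sigma^2 .
\end{equation}
This is trivial for $J=1$. For $J\ge2$, the sequence $S_j/(J-j)$, $j<J$, is a martingale, and $\E S_j^2=j(J-j)\sigma^2/(J(J-1))$. With $r=\lfloor J/2\rfloor$, Doob's inequality gives
\[
\E\max_{1\le j\le r}S_j^2\le4(J-1)^2\frac{\E S_r^2}{(J-r)^2}\le4\sigma^2 .
\]
Reversing the order gives the same bound for $j>r$, which proves \eqref{eq:bridge}.

Now fix an outcome of Step 2, a tour, and a vertiport $v$, and take $b_j=(By^j)_v$. The outflow of a block from $v$ is at most $K$ and its inflow is at most $2K$. Each of the two totals at most $nK$ over the tour. Hence $\sigma^2\le3nK^2$, and $\E\Delta_v\le\sqrt{24n}\,K$ in a random order. Summing over $v$, some order has $\Delta\le5n^{3/2}K$.

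With this order, $\Delta+n(K+h)\le|A|$, so Lemma~\ref{lem:tour} applies to every tour. Convexity and subadditivity of $\rho$ give \eqref{eq:claim}.

\subsection{The Second Fleet Bound}
Here we draw blocks at random and drop a few of their flights to keep the vehicles evenly spread. Set
\begin{gather*}
\delta=\frac\eps4,\qquad K=\Big\lfloor\frac{4L}\eps\Big\rfloor,\qquad \Lambda=8\ln\frac{9nL}\eps,\\
b=\frac{14K\Lambda\ln n}{\delta},\qquad \kappa=\frac{K\delta}b,\qquad M=\lceil4n^2b\rceil .
\end{gather*}
Then $2K\le b\le224L\Lambda\eps^{-2}\ln n$ and $\kappa\le1/2$. Moreover,
\begin{equation}\label{eq:union}
4nM\le20n^3b\le4480n^4L\Lambda\eps^{-2}\le\Lambda e^{\Lambda/2}\le e^\Lambda .
\end{equation}

\emph{Step 1: the feedback rule.} Since $f\in\mathcal R$, there are i.i.d.\ blocks of length $K$ whose counts $z^j$ have mean $Kf$. Start from $X_0=0$. In block $j$, keep each flight out of $v$ independently with probability
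\[
1-\delta+\delta X_{j-1,v}/b .
\]
Let $y^j$ be the count of the kept flights, and put $X_j=X_{j-1}+By^j$. Stop at the first index $J$ at which $\|X_J\|_\infty>b$ or $J=M$. For $j\le J$, the probabilities above lie in $[1-2\delta,1]$.

Let $\F_j$ be the history through block $j$. As $Bf=0$, on the event $\{j\le J\}\in\F_{j-1}$ we have $\E[X_j|\F_{j-1}]=WX_{j-1}$, where
\[
W=I+\kappa\sum_pf_p(e_{d_p}-e_{o_p})e_{o_p}^{\top}.
\]
Let $g_v=\sum_{p:o_p=v}f_p=\sum_{p:d_p=v}f_p$. By (P2), $g_v\le1$, so $W$ is nonnegative. Its columns sum to one, and so do its rows because $Bf=0$.

\emph{Step 2: an entropy estimate.} For a probability vector $\mu$ on $V$, define
\[
\mathcal I(\mu)=\sum_pf_p\frac{(\mu(d_p)-\mu(o_p))^2}{\mu(d_p)+\mu(o_p)},
\]
with $0/0=0$. Let $\mu'=W^\top\mu$, which is again a probability vector. Its entries are the convex combinations
\[
\mu'(u)=(1-2\kappa g_u)\mu(u)+\sum_{p:o_p=u}2\kappa f_p\frac{\mu(u)+\mu(d_p)}2 .
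\]
For $x,y\ge0$, the convex function $\phi(x)=x\ln x$ satisfies
\[
2\phi\Big(\frac{x+y}2\Big)\le\phi(x)+\phi(y)-\frac{(x-y)^2}{2(x+y)},
\]
which is a rescaling of $\phi(1+t)+\phi(1-t)\ge t^2$ for $|t|\le1$. Apply Jensen's inequality to $\phi(\mu'(u))$, use this bound, and sum over $u$. Since $f$ is balanced,
\[
\sum_u\phi(\mu'(u))\le\sum_u\phi(\mu(u))-\frac\kappa2\mathcal I(\mu).
\]
The sum $\sum_u\phi(\mu(u))$ always lies in $[-\ln n,0]$. Hence, for any $v$ and $\mu_s=(W^\top)^se_v$,
\begin{equation}\label{eq:entropy}
\sum_{s\ge0}\mathcal I(\mu_s)\le\frac{2\ln n}\kappa .
\end{equation}

\emph{Step 3: the rule rarely stops early.} Let $\xi_i=X_i-WX_{i-1}$ for $i\le J$, and $\xi_i=0$ for $i>J$. These are martingale differences. For fixed $v$ and $j\le M$, put
\[
S_{j,v}=\sum_{i=1}^j\langle\mu_{j-i},\xi_i\rangle .
\]
Then $S_{j,v}=X_{j,v}$ whenever $j\le J$.

For a probability vector $\mu$, the outflow and inflow bounds for blocks give
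\[
\sum_pz^i_p\,\mu(o_p)\le K,\qquad\sum_pz^i_p\,\mu(d_p)\le2K .
\]
Thus $\langle\mu,By^i\rangle\in[-K,2K]$, and $|\langle\mu,\xi_i\rangle|\le3K$. By $0\le y^i\le z^i$ and the Cauchy--Schwarz inequality,
\[
\langle\mu,By^i\rangle^2\le3K\sum_pz^i_p\frac{(\mu(d_p)-\mu(o_p))^2}{\mu(d_p)+\mu(o_p)} .
\]
So the conditional variance of $\langle\mu,\xi_i\rangle$ is at most $3K^2\mathcal I(\mu)$. By \eqref{eq:entropy}, the conditional variances in $S_{j,v}$ add up to at most $\sigma^2:=6Kb\ln n/\delta$.

Freedman's inequality \cite{freedman} states that a sum of martingale differences bounded by $r$, with total conditional variance at most $\sigma^2$, exceeds $b$ in absolute value with probability at most $2\exp(-b^2/(2\sigma^2+2rb/3))$. With $r=3K$ and $\delta\le\ln n$, it gives
\[
\mathbb P(|S_{j,v}|>b)\le2\exp\Big(-\frac{b\delta}{14K\ln n}\Big)=2e^{-\Lambda}.
\]
A union bound and \eqref{eq:union} yield $\mathbb P(J<M)\le1/2$. Therefore $\E J\ge M/2\ge2n^2b$.

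\emph{Step 4: closing the tour.} For all $j\le J$, the entries of $X_j$ lie in $[-b-K,\,b+2K]$. In particular, $\|X_J\|_1\le2nb$, and the entries of $X_J$ sum to zero. Move the surplus units, one at a time, along shortest paths to vertiports with negative entries. Treat each of these flights as a block of length one.

At most $n^2b$ flights are added, and no entry falls below $-b-K$. The result is a tour with $\Delta\le n(b+K)$. Lemma~\ref{lem:tour} applies, because
\[
b+2K\le1800L\eps^{-2}\ln n\,\ln(9nL/\eps).
\]
The expected count of the tour is at least $(1-2\delta)Kf\,\E J$. Its expected duration is at most
\[
(K+L)\E J+2Ln^2b\le(K+2L)\E J .
\]
Since $K/(K+2L)\ge1-\eps/2$, we conclude that
\[
\rho(f)\le(1-\eps/2)^{-2}\le1/(1-\eps).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build a network with $m$ traffic patterns, called \emph{phases}. An efficient schedule has to follow essentially one phase at a time and can seldom change it. The phases are balanced when used equally, but any use of at most half of them displaces many vehicles.

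Let $\nu=n/2$, which is even. There is an absolute constant $\gamma\in(0,1]$ such that, for all large even $\nu$, some $3$-regular graph $\mathcal H$ on $[\nu]$ has the following property \cite{bollobas}: every set $S$ with $|S|\le\nu/2$ has at least $\gamma|S|$ neighbors outside $S$. Choose $n_0\ge512$ large enough for this, and set $\eps_0=\gamma/512$ and $\eta=8\eps/\gamma\le1/64$. Let $m$ be the largest even integer with
\begin{equation}\label{eq:m}
m\le\min\{\nu/64,\ (32\eta)^{-2}\}.
\end{equation}
Then $m\ge4$, and $m$ is at least half of this minimum.

\subsection{Origins and Destinations}
\begin{lemma}\label{lem:signs}
There are $z^1,\dots,z^\nu\in\{\pm1\}^m$, each with coordinate sum zero, such that every $\alpha\in\R^m$ with coordinate sum zero satisfies
\[
\sum_{j=1}^\nu|\langle z^j,\alpha\rangle|\ge\frac\nu4\|\alpha\|_2 .
\]
\end{lemma}
\begin{proof}
Generate a random $z$ by pairing the coordinates uniformly at random and giving each pair opposite signs, with independent fair orientations. Let $\alpha$ be a unit vector with sum zero, and let $Y$ be the sum of $(\alpha_i-\alpha_{i'})^2$ over the pairs. Then $Y\le2$ and $\E Y=m/(m-1)\ge1$.

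For independent fair signs $\zeta_i$, Khinchin's inequality \cite{szarek} states that $\E|\sum_ia_i\zeta_i|\ge\|a\|_2/\sqrt2$. Conditioning on the pairing, we get
\[
\E|\langle z,\alpha\rangle|\ge\E\sqrt{Y/2}\ge\E Y/2\ge1/2 .
\]
Take independent copies $z^j$ of $z$. The symmetrization and contraction inequalities \cite[Section 11.3]{blm} give
\begin{align*}
&\E\sup_\alpha\sum_j\big(\E|\langle z,\alpha\rangle|-|\langle z^j,\alpha\rangle|\big)\\
&\quad\le2\,\E\sup_\alpha\sum_j\zeta_j|\langle z^j,\alpha\rangle|
\le2\,\E\sup_\alpha\sum_j\zeta_j\langle z^j,\alpha\rangle\\
&\quad\le2\,\E\Big\|\sum_j\zeta_jz^j\Big\|_2\le2\sqrt{\nu m}\le\frac\nu4,
\end{align*}
where the suprema are over unit vectors with sum zero. Any outcome for which the first supremum is at most $\nu/4$ has the required property.
\end{proof}

Let $V=[\nu]\times\{\pm1\}$. In phase $i\in[m]$, vertiport $(j,s)$ is an origin if $sz^j_i=-1$, and a destination otherwise. Each phase has $\nu$ origins and $\nu$ destinations. For $i=1,\dots,m$ in turn, choose a perfect matching from origins to destinations that uses no ordered pair chosen earlier. Each vertiport has at least $\nu-m\ge\nu/2$ available partners, so Hall's theorem provides such a matching. Let $P$ be the union of the matchings.

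Every vertiport has in-degree and out-degree $m/2$. Hence every arc lies on a directed cycle, and every weak component is strongly connected. If there are several components, take arcs $(u,v)$ and $(u',v')$ of phase $1$ in two of them, and replace these by $(u,v')$ and $(u',v)$. This merges the two components, keeps phase $1$ a perfect matching, and repeats no pair. So we may assume that $(V,P)$ is strongly connected.

Number the routes of phase $i$ arbitrarily as $(i,a)$, $a\in[\nu]$, and call $a$ the \emph{lane} of the route. Let $g^i\in\{0,1\}^P$ be the indicator of phase $i$, so that $(Bg^i)_{(j,s)}=sz^j_i$. For $\alpha\in\R^m$ with average $\bar\alpha$, Lemma~\ref{lem:signs} gives
\begin{equation}\label{eq:embed}
\Big\|B\sum_i\alpha_ig^i\Big\|_1=2\sum_j|\langle z^j,\alpha\rangle|\ge\frac\nu2\|\alpha-\bar\alpha\mathbf 1\|_2 .
\end{equation}

\subsection{Routes}
Take $k_\tau=k_c=1$ and $N_v=2$. By (P2), the vertipad constraints then exclude nothing. Let $r=\lceil\log_2m\rceil$, and give the phases distinct binary labels $(i_1,\dots,i_r)$. Fix a proper edge coloring $\chi$ of $\mathcal H$ with colors in $[5]$, which a greedy coloring provides.

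Each route consists of the departure sector of its origin, $r$ stages of $6L+12$ sectors each, one private sector, and the arrival sector of its destination. Stage $\beta\in[r]$ is laid out as follows.
\begin{itemize}
\item Each lane $a$ has sectors $s(a,\beta,d)$ for $d=-L,\dots,L$. Route $(i,a)$ visits $s(a,\beta,d)$ at position $3L+2+(2+i_\beta)d$ of the stage.
\item Each edge $e=\{a,a'\}$ of $\mathcal H$, with $a<a'$, has two sectors $s(e,\beta,0)$ and $s(e,\beta,1)$. At position $6L+2+2\chi(e)$, route $(i,a)$ visits $s(e,\beta,i_\beta)$ and route $(i,a')$ visits $s(e,\beta,1-i_\beta)$.
\item Every other position is a sector private to the route.
\end{itemize}
No route has two consecutive shared sectors, so flights on different routes cannot exchange sectors. All flight times equal $r(6L+12)+4$. A shared sector occurs on any two routes at positions that differ by at most $L$. Hence $L$ is a clearance time, and $h=O(L\ln m)$. This is the stated bound on $h$, since $m\le\min\{n,\eps^{-2}\}$.

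The layout has three further properties.

\smallskip
\noindent\textbf{(a)} The routes of one phase have no sector in common. So they can all be flown at every step.

\noindent\textbf{(b)} Two flights in the same lane and in different phases conflict if their takeoff steps differ by at most $L$. Indeed, the labels differ in some bit $\beta$. If the flight with bit $0$ takes off at $t$ and the other at $t'$, they meet in $s(a,\beta,t-t')$.

\noindent\textbf{(c)} Two flights in different phases conflict if they take off at the same step in lanes that are adjacent in $\mathcal H$. They meet in an edge sector of any stage where the labels differ.
\smallskip

By (a), $g^i\in\mathcal R$ for every $i$. The average $f=\frac1m\sum_ig^i$ is balanced, so $f\in D_\infty$. Also, $\|f\|_1=\nu$.

\subsection{Counting Vehicles}
Suppose that $(1-\eps)f\in D_A$, and let $H=\lfloor mL/(8\eta)\rfloor$. As $s\to\infty$, there are plans of length at most $s+o(s)$ with at least $(1-\eps)\nu s$ flights. Cutting such a plan into intervals of $H$ steps and averaging, we find a plan of length $H$ with at least $(1-2\eps)\nu H$ flights. Fix this plan, and let $y$ be its count.

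\emph{Step 1: one phase at a time.} By (b), each lane has at most one takeoff per step. Let $I(t)$ be the number of lanes that are idle at step $t$, so that $\sum_tI(t)\le2\eps\nu H$. Group the other lanes into classes by phase. Let $\sigma(t)$ be a phase with a largest class, and let $u(t)$ be the number of lanes outside that class, idle lanes included. We claim that $u(t)\le4I(t)/\gamma$.

By (c), all outside neighbors of a union of classes are idle. There are three cases.
\begin{itemize}
\item If $I(t)\ge\nu/2$, the claim is immediate.
\item If the largest class has at least $\nu/2$ lanes, the other classes together have at most $I(t)/\gamma$ lanes. So $u(t)\le2I(t)/\gamma$.
\item Otherwise, each class has fewer than $\nu/2$ lanes, and together they have more than $\nu/2$. Some union of classes then has size in $[\nu/4,\nu/2]$, so $I(t)\ge\gamma\nu/4\ge\gamma u(t)/4$.
\end{itemize}
This proves the claim, and therefore
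\begin{equation}\label{eq:usum}
\sum_tu(t)\le\eta\nu H .
\end{equation}

\emph{Step 2: few phases are used.} Call step $t$ \emph{good} if $u(t)<\nu/2$, and \emph{bad} otherwise. By \eqref{eq:usum}, at most $2\eta H\le H/2$ steps are bad. The largest classes of two good steps have a lane in common. By (b), two good steps with different values of $\sigma$ are therefore more than $L$ steps apart. Each change of $\sigma$ between consecutive good steps thus requires at least $L$ bad steps. Hence the good steps use at most
\[
1+2\eta H/L\le1+m/4\le m/2
\]
phases.

Let $\alpha_i$ be the number of good steps with $\sigma(t)=i$. Then $\sum_i\alpha_i\ge H/2$, and $\alpha$ has at most $m/2$ nonzero entries. By the Cauchy--Schwarz inequality,
\[
\|\alpha-\bar\alpha\mathbf 1\|_2^2\ge\Big(\frac2m-\frac1m\Big)\Big(\sum_i\alpha_i\Big)^2\ge\frac{H^2}{4m}.
\]

\emph{Step 3: the imbalance.} At a good step, the count of the takeoffs differs from $g^{\sigma(t)}$ by at most $2u(t)$ in the $\ell_1$ norm. At a bad step, there are at most $\nu\le2u(t)$ takeoffs. By \eqref{eq:usum},
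\[
\Big\|y-\sum_i\alpha_ig^i\Big\|_1\le2\eta\nu H .
\]
Each column of $B$ has $\ell_1$ norm $2$. Combining \eqref{eq:walk}, \eqref{eq:embed}, and \eqref{eq:m}, we obtain
\[
2|A|\ge\|By\|_1\ge\frac{\nu H}{4\sqrt m}-4\eta\nu H\ge\frac{\nu H}{8\sqrt m}.
\]
Since $H\ge mL/(16\eta)$,
\[
|A|\ge\frac{\nu L\sqrt m}{256\,\eta}=\frac{\gamma\,nL\sqrt m}{4096\,\eps}.
\]
By the choice of $m$, its square root is at least an absolute constant times $\min\{\sqrt n,1/\eps\}$. This gives \eqref{eq:lower}. \qed

\end{document}
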